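# OPTIMALITY CONDITIONS WITH JUMPS IN STATES AND PRICES: FREE DISPOSAL IN PLACE OF CONVEXITY

Claude

*Autonomous unpublished manuscript*

Autonomous control problems are studied whose data are only lower semicontinuous and whose states may jump or chatter. Suppose that goods can be stored and freely discarded. Then, for almost every initial stock, jumps and chattering do not lower the infimum, and every optimal path of finite cost is supported by nonnegative prices of bounded variation. These satisfy Euler-Lagrange and Weierstrass conditions in normal form, and they exist for an infinite horizon too. No convexity, continuity or interiority is assumed. The results follow from a theorem of the alternative for Lagrangians that are Lipschitzian in a one-sided sense along an open cone of directions.

## INTRODUCTION

Technologies in models of capital accumulation are often neither convex nor continuous. There may be increasing returns, a minimum scale of operation, or a threshold stock at which a new process becomes available. Stocks can run out, and marginal products can be infinite when they do. One would still like to know whether an optimal program is supported by prices.

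Given $t_0<t_1$ and functions $L,l:\mathbb R^n\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$, the problem is to minimize

$$I(q)=l(q(t_0),q(t_1))+\int_{t_0}^{t_1}L(q(t),\dot q(t))\,dt\tag{1.1}$$

over absolutely continuous arcs $q$, with the convention $\infty-\infty=+\infty$. All constraints, nonnegativity of the states among them, are expressed by infinite values.

Rockafellar [1] treated the case where $L$ and $l$ are convex and the implicit constraints on states and prices are cones with nonempty interior. Under further interiority conditions he showed that admitting jumps in $q$ leaves the infimum unchanged. He also characterized optimality by a price function of bounded variation whose singular part is monotone. His method, like that of the later theory [2], is conjugate duality.

We show that the equality of infima and the existence of prices both survive when convexity is replaced by the assumption that more of a good does no harm. A null set of initial stocks must be excluded, and the conditions are necessary but in general no longer sufficient. This assumption and the convex setting of [1] are both instances of a one-sided Lipschitz property. Under that property alone we prove that every path, with jumps or chattering, either has an abnormal multiplier or is a limit of feasible Lipschitz arcs at no extra cost.

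The usual Euler-Lagrange and Weierstrass conditions for nonconvex problems [3,4,5,6], and their impulsive versions [7], assume a two-sided Lipschitz property in the state. State constraints, where allowed, are imposed separately. The principle that a gap between infima forces abnormality goes back to Warga [8]. It was extended to jumps in [9], and to jumps with state constraints and locally Lipschitz data in [10].

Dubovitskii and Milyutin obtained costates of bounded variation for nonregular mixed constraints, with bounded controls and continuous states; see [11]. The cone $S$ below plays the role of their set of jump directions. For discontinuous autonomous integrands, constancy of the Hamiltonian is proved in [12]. Nonconvex, nonsmooth growth models with one sector and discrete time are studied in [13,14].

Our proof borrows the penalization and decoupling techniques of [4,5,6]. Its new element is an artificial state constraint that confines the comparison arcs to the favorable side of the given path. This constraint takes the place of two-sided Lipschitz continuity, and its multiplier is absorbed in the monotone part of the prices.

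## STATEMENT OF THE MAIN RESULTS

ASSUMPTION 1. *The functions $L$ and $l$ are lower semicontinuous.*

Put $F(x)=\{(v,b)\in\mathbb R^n\times\mathbb R\mid b\ge L(x,v)\}$. The graph $G$ of $F$ is the closed set $\operatorname{epi}L$. Define

$$K_0(x)=\{\theta(1,u)\mid\theta>0,\ u\in F(x)\},\qquad \operatorname{gph}K=\operatorname{cl}\operatorname{gph}K_0 .\tag{2.1}$$

The elements $\zeta=(\theta,v,b)$ of $K(x)$ are directions of motion in time, state and cost. Those with $\theta=0$ describe jumps.

DEFINITION. *A path is a Lipschitz function $z=(t,q,c):[0,1]\to\mathbb R^{n+2}$ with $t(0)=t_0$ and $t(1)=t_1$, together with finitely many bounded measurable functions $\zeta_i$ such that*

$$z'(s)=\frac1m\sum_{i=1}^m\zeta_i(s),\qquad \zeta_i(s)\in K(q(s))\quad\text{a.e.}\tag{2.2}$$

*Its cost is $J(z)=l(q(0),q(1))+c(1)-c(0)$.*

This is the familiar parametric description of impulses (cf. [9,10]). The state jumps while $t(s)$ stands still, and $m>1$ allows chattering. An arc with finite $I$ yields a path with $m=1$ and the same cost: adjoin the accumulated cost and parametrize the graph proportionally to length.

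Let $T(x)$ be the set of $d\in\mathbb R^n$ for which there are $\varepsilon,\kappa>0$ such that

$$\operatorname{dist}(u,F(y+\tau e))\le\kappa\tau(1+|u|)\tag{2.3}$$

whenever $|y-x|<\varepsilon$, $|e-d|<\varepsilon$, $0<\tau<\varepsilon$ and $u\in F(y)$. Thus a small move in direction $d$ loses little of what was possible before. No bound is placed on what is gained. The definition is modeled on the directionally Lipschitzian functions of [15].

The graph of $T$ is open. By making two moves in succession one sees that $T(x)$ is a convex cone. Its polar is denoted by

$$S(x)=\{w\mid w\cdot d\le0\text{ for all }d\in T(x)\}.\tag{2.4}$$

Normal cones $N$ and subgradients $\partial$ are the limiting ones of [16]. Let $W(x,\zeta,\xi)$ be the set of all limits of sequences $\theta_kw_k$ such that

$$\theta_k>0,\qquad (w_k,\xi_k)\in N_G(x_k,u_k),\qquad (x_k,\theta_k(1,u_k),\xi_k)\to(x,\zeta,\xi).\tag{2.5}$$

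If $\zeta=\theta(1,v,L(x,v))$ with $\theta>0$, then

$$W(x,\zeta,(p,-1))=\theta\{w\mid(w,p)\in\partial L(x,v)\}.$$

So $W$ extends the Euler-Lagrange relation to jumps. Functions $p$ of bounded variation are normalized by $p(s)=p(0)+dp([0,s])$ for $s>0$. The measure $dp$ may have atoms at the endpoints.

DEFINITION. *A multiplier for a path $z$ consists of a function $p:[0,1]\to\mathbb R^n$ of bounded variation and constants $\sigma\in\mathbb R$, $\lambda\ge0$, with $(p,\lambda)\ne0$, such that*

(a) $(p(0),-p(1),-\lambda)\in N_{\operatorname{epi}l}\big(q(0),q(1),l(q(0),q(1))\big)$,

(b) $p'(s)\in\frac1m\sum_i\operatorname{co}W\big(q(s),\zeta_i(s),(p(s),-\lambda)\big)+S(q(s))$ *for almost every* $s$,

(c) *for almost every $s$, one has $(\sigma,p(s),-\lambda)\cdot\zeta\le0$ for all $\zeta\in K(q(s))$, with equality for each $\zeta_i(s)$,*

(d) *the singular part of $dp$ has its direction in $S(q(s))$, almost everywhere with respect to its total variation.*

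Condition (c) combines the Weierstrass condition with constancy of the Hamiltonian. We state the economic results first. Inequalities between vectors are componentwise.

ASSUMPTION 2. *There is $\delta\ge0$ such that*

$$L(x+d,\ v-\delta d-e)\le L(x,v)\quad\text{for all }x,v\text{ and all }d\ge0,\ e\ge0 .\tag{2.6}$$

*A lower semicontinuous, nonincreasing terminal cost $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is given.*

In words, an extra stock $d$ can be left idle, depreciating at rate $\delta$, and a flow $e$ can be thrown away. Take $l(q_0,q_1)=g(q_1)$. Let $V(a)$ be the infimum of $I$ over Lipschitz arcs starting at $a$, and $\bar V(a)$ the infimum of $J$ over paths starting at $a$. The infimum over absolutely continuous arcs lies between the two.

THEOREM 1. *Under Assumptions 1 and 2,*

$$V(a+d)\le\bar V(a)\le V(a)\tag{2.7}$$

*for every $a$ and every $d$ with positive components. In particular, $V=\bar V$ outside a countable union of Lipschitz hypersurfaces.*

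*Suppose in addition that $L\ge0$, $g\ge0$, $L(x,v)=+\infty$ unless $x\ge0$, and that for some $p^*\ge0$ and $C>0$*

$$|v|+p^*\cdot v\le C(1+|x|+L(x,v))\quad\text{for all }x,v.\tag{2.8}$$

*Then the infimum $\bar V(a)$ is attained whenever it is finite.*

THEOREM 2. *Under Assumptions 1 and 2, $\bar V$ is differentiable at almost every point where it is finite. Let $a$ be a point of differentiability and $z$ any optimal path from $a$. Then there are $p$ and $\sigma$ satisfying* (b), (c), (d) *with $\lambda=1$, such that $-p(1)\in\partial g(q(1))$ and*

$$p(0)=-\nabla\bar V(a),\qquad p(s)\ge0,\qquad e^{-\delta t(s)}p(s)\ \text{is nonincreasing}.\tag{2.9}$$

For an infinite horizon, fix a discount rate $\beta\ge0$. Paths are now defined on $[0,\infty)$, with $t(0)=0$, $t(s)\to\infty$, and the $\zeta_i$ locally bounded. The cost of a path is $\liminf_{s\to\infty}\int_0^se^{-\beta t}\,dc$. Let $U(a)$ be the infimum of the cost over paths starting at $a$.

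THEOREM 3. *Under Assumptions 1 and 2, $U$ is differentiable at almost every point where it is finite. Let $a$ be a point of differentiability and $z$ any optimal path from $a$, with remaining cost*

$$Y(s)=U(a)-\int_0^se^{-\beta t}\,dc .$$

*Then there is a function $p$ on $[0,\infty)$ that satisfies* (2.9) *with $U$ in place of $\bar V$, and satisfies* (b), (c), (d) *with $\lambda$ replaced by $e^{-\beta t(s)}$ and $\sigma$ by $\beta Y(s)$.*

With $-L$ read as utility, (c) says here that utility plus the value of net investment equals the interest on future welfare. This is Weitzman's relation [17].

All three theorems rest on the next one, in which monotonicity plays no part. We say that arcs $q^j$ *approach* a path $z$ if $(t^j,q^j\circ t^j)\to(t,q)$ uniformly, for some increasing homeomorphisms $t^j$ of $[0,1]$ onto their time intervals.

THEOREM 4. *Under Assumption 1, let $z$ be a path with $J(z)<\infty$ and $T(q(s))\ne\emptyset$ for all $s$.*

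(i) *Either $z$ has a multiplier with $\lambda=0$, or it is approached by Lipschitz arcs with $\limsup I(q^j)\le J(z)$.*

(ii) *Either $z$ has a multiplier, or it is approached by Lipschitz arcs with $I(q^j)<J(z)$.*

*Both statements remain true if the arcs may have any terminal time and multipliers are required to have $\sigma=0$.*

For paths meeting these hypotheses, (ii) gives necessary conditions for a minimum over paths, over absolutely continuous arcs, or over Lipschitz arcs. By (i), these three infima agree if one such path is optimal and has no multiplier with $\lambda=0$. This excludes gaps due to jumps, to chattering, and to the Lavrentiev phenomenon.

As usual, multipliers can be degenerate if an endpoint is fixed where $S\ne\{0\}$. Time can be adjoined as a state, but merely measurable dependence on time is not covered.

The hypothesis on $T$ holds in the following cases, among others.

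1. Under (2.6), $T(x)$ contains the open positive orthant.

2. Let $L$ be convex, and let $Q=\operatorname{cl}\operatorname{dom}F$ have interior points, as in [1]. If $x+\gamma d\in\operatorname{int}Q$ with $\gamma>0$, then $F$ has a bounded selection near $x+\gamma d$, and convex combinations with it give (2.3). Hence $S(x)\subset N_Q(x)$ for $x\in Q$. When $Q$ is a cone, (d) makes the singular part of $dp$ $Q^\circ$-valued and orthogonal to $q$.

3. Let $L$ be the sum of a function satisfying (2.3) with $d=0$ and the indicator of a closed set of states. Then $T(x)$ contains the interior of the Clarke tangent cone to that set [16, 6.36], so it is enough that this interior be nonempty.

Some examples mark the limits of the results. Let $n=1$ and $g(x)=-x$, and let $L$ be the indicator of $\{v\le h(x)\}$, where $1\le h\le2$ and $h$ is upper semicontinuous. The optimal arc is given by $\int_a^{q(t)}dx/h(x)=t-t_0$, and (c) makes $p\,h(q)$ constant almost everywhere.

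If $h$ is nondecreasing, Theorem 2 applies. The price drops at each jump of $h$ that the stock crosses, and it acquires a Cantor part from any Cantor part of $h$ along the way. Thus the absolute continuity of $q\cdot p$, proved in [1], is lost without convexity. If instead $h$ is Hölder continuous but of unbounded variation on every interval, any $p$ of bounded variation satisfying (c) vanishes almost everywhere. Continuity is therefore no substitute for (2.3).

The exceptional initial stocks cannot be avoided. If $h=1$ and $g(x)=-(x-a-t_1+t_0)^{1/3}$, then $\partial g$ is empty at the end of the optimal arc from $a$. For a gap, let $n=2$ and $g=0$, and let $L$ be the indicator of the set where $x\ge0$ and either $v\le(1,-1)$ or $v\le(-1,1)$. Then $\bar V(0)=0$, while $V(0)=+\infty$.

## PROOFS

We use the measurable selection theorems of [16, Ch. 14] without further comment. We also use Ekeland's principle [18] in the following form. Let $E\ge0$ be lower semicontinuous on a complete metric space, let $E(z^0)\le\inf E+\varepsilon<\infty$, and let $\eta>0$. Then some $z^*$ within $\varepsilon/\eta$ of $z^0$ has $E(z^*)\le E(z^0)$ and minimizes $E+\eta\operatorname{dist}(\cdot,z^*)$.

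Three lemmas prepare the proof of Theorem 4.

LEMMA 1. *For each compact subset of $\operatorname{gph}T$ there is $\kappa\ge1$ such that, for $(x,d)$ in that subset and $|y-x|<1/\kappa$,*

$$\operatorname{dist}(u,\theta F(y+h))\le\kappa|h|(\theta+|u|)\quad\text{if }\theta>0,\ u\in\theta F(y),\ h\in\mathbb R_+d,\ |h|<1/\kappa,\tag{3.1}$$

$$w\cdot d+|w|/\kappa\le\kappa|\xi||\zeta|\quad\text{if }w\in W(y,\zeta,\xi).\tag{3.2}$$

*Proof.* It suffices to argue near one point $(x,d)$. If $d\ne0$, (3.1) is a rescaling of (2.3). If $d=0$, it follows for all small $h$ by writing $h=\tau e$ with $|e|=\varepsilon/2$.

Let $(w,\xi)$ be a regular normal to $G$ at $(y,u)$. Testing it on the points of $G$ furnished by (2.3) gives $w\cdot e\le\kappa|\xi|(1+|u|)$ for $|e-d|<\varepsilon$. This inequality passes to limiting normals. Multiply it by $\theta_k$, take the limit in (2.5), and maximize over $e$ to get (3.2) with a larger $\kappa$. ∎

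Put $\omega_d(y,\zeta,\xi)=\sup\{w\cdot d\mid w\in W(y,\zeta,\xi)\}$. Since $W$ has closed graph, (3.2) shows that $\omega_d$ is upper semicontinuous and less than $+\infty$ on the open set where $d\in T(y)$.

LEMMA 2. *Let $z$ be a path with $T(q(s))\neq\emptyset$ for all $s$, let $p$ have bounded variation, and let $\xi(s)$ be bounded and measurable. Then* (b) *and* (d), *with $\xi$ in place of $(p,-\lambda)$, hold if and only if*

$$\int\varphi\,d\cdot dp\le\frac1m\sum_i\int\varphi\,\omega_d(q,\zeta_i,\xi)\,ds\tag{3.3}$$

*for every $d\in\mathbb R^n$ and every continuous $\varphi\ge0$ supported in $\{s\mid d\in T(q(s))\}$.*

*Proof.* Necessity of (3.3) is clear. Conversely, apply (3.3) to all rational $d$ and separate the singular and absolutely continuous parts. The former give (d). The latter show, for almost every $s$, that the sets $W(q,\zeta_i,\xi)$ are nonempty and that

$$d\cdot p'(s)\le\sup_{w\in A}d\cdot w$$

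for rational $d\in T(q(s))$, where $A$ is the right side of (b). The support function of $A$ is finite on the open cone $T(q(s))$ and infinite outside its closure. The inequality therefore extends to all $d$, and $p'(s)\in\operatorname{cl}A$.

It remains to see that $A$ is closed. By Carathéodory's theorem, a point of $A$ is an element of $S(q(s))$ plus $m(n+1)$ terms $\gamma w$, with $0\le\gamma\le1$ and $w$ in one of the sets $W(q,\zeta_i,\xi)$. Along a convergent sequence in $A$, all these summands stay bounded, by (3.2) for one $d\in T(q(s))$. Pass to a subsequence along which they and their coefficients converge. If $\gamma$ has a positive limit, then $w$ converges within its set. If $\gamma\to0$, then $\gamma w$ has its limit in $S(q(s))$, by (3.2) for all $d\in T(q(s))$. ∎

LEMMA 3. *Let $\Psi:C([0,1],\mathbb R^{n+2})\to\mathbb R\cup\{+\infty\}$ be convex, and let $\Lambda(s,\zeta)\in[0,\infty]$ be a normal integrand. Suppose that $\hat z$ minimizes $\Psi(z)+\int\Lambda(s,z')\,ds$ over absolutely continuous $z$. Suppose also that $\Psi$ is finite and continuous at some such $z^0$ for which the integral is finite. Then there is a measure $\mu\in\partial\Psi(\hat z)$ with $\mu([0,1])=0$ such that $\hat z'(s)$ minimizes $\Lambda(s,\zeta)-\mu([0,s])\cdot\zeta$ for almost every $s$.*

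*Proof.* The set of pairs $(z,\gamma)$ with $\gamma\ge\int\Lambda(s,z')\,ds$ has convex closure in $C\times\mathbb R$. Indeed, a convex combination of two pairs is approximated by alternating rapidly between the two derivatives in the right proportion. This closure misses the open convex set

$$\{(z,\gamma)\mid z\in\operatorname{int}\operatorname{dom}\Psi,\ \gamma+\Psi(z)<\text{the minimum value}\}.$$

A separating hyperplane cannot be vertical, because of $z^0$. It thus gives $\mu\in\partial\Psi(\hat z)$ such that $\hat z$ minimizes $\int z\cdot d\mu+\int\Lambda(s,z')\,ds$. Adding constants to $z$ shows that $\mu([0,1])=0$. Then $\int z\cdot d\mu=-\int\mu([0,s])\cdot z'(s)\,ds$, and the minimization can be carried out pointwise. ∎

**Proof of Theorem 4.** Denote the given path by $\bar z=(\bar t,\bar q,\bar c)$. Add a constant to $\bar c$ so that $\bar c(0)=l(\bar q(0),\bar q(1))$; then $J(\bar z)=\bar c(1)$. Write $z^\sharp=(z(0),z(1))$. Let $\Gamma(\gamma)$ be the closed set of endpoint pairs defined by

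$$t(0)=t_0,\qquad t(1)=t_1,\qquad (q(0),q(1),c(0))\in\operatorname{epi}l,\qquad c(1)\le\gamma .\tag{3.4}$$

If the terminal time is free, omit the second condition.

Call a Lipschitz function $z$ *ordinary* if $z'\in K_0(q)$ a.e. and $t'$ is bounded away from zero. If also $z^\sharp\in\Gamma(\gamma)$, then $q\circ t^{-1}$ is a Lipschitz arc with $I\le c(1)\le\gamma$.

Suppose that the second alternative fails in (i) or in (ii). Then some uniform neighborhood of $\bar z$ contains no ordinary $z$ with $z^\sharp\in\Gamma(\gamma)$. Here $\gamma=+\infty$ in case (i), and $\gamma$ is any number below $J(\bar z)$ in case (ii). We construct a multiplier in five steps.

*Step 1. The artificial constraint.* Fix $r\ge1$ with $|\zeta_i|\le r/4$ for all $i$. The continuous selections of $T(\bar q(\cdot))$ form an open convex cone $\mathcal T$ in $C([0,1],\mathbb R^n)$. By a partition of unity, $\mathcal T$ contains a smooth function $d_0$, and with it a closed ball of some radius $\varepsilon\in(0,1]$ about $d_0$.

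Let $d_1,d_2,\dots$ be dense in $\mathcal T$. Let $\mathcal D_j$ be the closed convex cone generated by that ball and $d_1,\dots,d_j$. Lemma 1 and the closedness of $G$ provide $\kappa_j\ge1$ such that

$$\operatorname{dist}(u,\theta F(y+h(s)))\le\kappa_j|h(s)|(\theta+|u|)\tag{3.5}$$

whenever $h\in\mathcal D_j$, $\theta>0$, $u\in\theta F(y)$, and both $|h(s)|$ and $|y-\bar q(s)|$ are less than $1/\kappa_j$.

In Steps 1 to 4, $j$ is large and fixed, and constants in $O(\cdot)$ do not depend on it. Put

$$\eta=1/(j\kappa_j),\qquad\alpha=\eta^4 .$$

Let $\Gamma=\Gamma(+\infty)$ in case (i) and $\Gamma=\Gamma(J(\bar z)-\alpha)$ in case (ii).

The pairs $(\bar q(s),\zeta)$ with $\zeta\in K(\bar q(s))$ and $|\zeta|\le r/2$ form a compact set. Choose a finite set $\Sigma\subset\operatorname{gph}K_0$ that comes within $\alpha\varepsilon$ of each of them. Let $\underline\theta>0$ be the least time component occurring in $\Sigma$. Let $X$ be the set of absolutely continuous $z$ with

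$$t'\ge\underline\theta\ \text{ a.e.},\qquad q-\bar q-\alpha d_0\in\mathcal D_j .\tag{3.6}$$

It is complete for the norm $\|z\|=|z(0)|+\int|z'|$.

If $z\in X$ and $|y-\bar q(s)|\le\alpha\varepsilon$, then $q(s)-y$ is the value at $s$ of an element of $\mathcal D_j$. So (3.5), applied to the elements of $\Sigma$, gives the following property.

(P) Let $z\in X$ and $\|z-\bar z\|_\infty\le3\eta$. For every $s$ and every $\zeta\in K(\bar q(s))$ with $|\zeta|\le r/2$, there is $\zeta^+\in K_0(q(s))$ with $\theta^+\ge\underline\theta$, $|\zeta^+-\zeta|=O(1/j)$ and $|\zeta^+|\le r$.

*Step 2. Penalization.* For $\zeta=(\theta,u)$ with $\theta\ge\underline\theta$, let $\rho(y,\zeta)=\operatorname{dist}(u,\theta F(y))$ and

$$f(y,\zeta)=\min\Big\{\rho(y,\zeta)+\tfrac12(|\zeta|-r)_+\,,\ \tfrac14(|\zeta|+r)\Big\}.\tag{3.7}$$

This function is lower semicontinuous, and it is Lipschitzian in $u$ with constant $2$. If the first expression in (3.7) is strictly the smaller, then $|\zeta|<3r$ and $\rho<r$. For every $\zeta$, the oscillation of $f(\cdot,\zeta)$ is at most $r$. With $\Delta=\operatorname{dist}(\cdot,\Gamma)$, put

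$$E(z)=\Delta(z^\sharp)+\int_0^1f(q,z')\,ds .$$

By Fatou's lemma, $E$ is lower semicontinuous on $X$.

Cut $[0,1]$ into $mM$ equal intervals, and let $\zeta^j$ equal $\zeta_1,\dots,\zeta_m$ on them in cyclic order. Take $M\ge j$ so large that $|\int_0^s(\zeta^j-\bar z')|\le\alpha\varepsilon$ for all $s$. Choose $(y^0(s),\zeta^0(s))\in\Sigma$ measurably, within $\alpha\varepsilon$ of $(\bar q(s),\zeta^j(s))$, and set

$$z^0(s)=\bar z(0)+\int_0^s\zeta^0+4\alpha\,(0,d_0(s),0).$$

Then $q^0-\bar q-\alpha d_0$ is within $2\alpha\varepsilon$ of $3\alpha d_0$, so it is interior to $\mathcal D_j$. In particular $z^0\in X$. Both $z^0-\bar z$ and $(z^0)'-\zeta^j$ are uniformly $O(\alpha)$. By (3.5), $E(z^0)=O(\kappa_j\alpha)\le\eta^2$.

Ekeland's principle gives $z^*\in X$ with $\|z^*-z^0\|\le\eta$ and $E(z^*)\le\eta^2$ that minimizes $E+\eta\|\cdot-z^*\|$ on $X$. Since $\|z^*-\bar z\|_\infty\le2\eta$, it is not an ordinary function with endpoints in $\Gamma$.

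*Step 3. Decoupling.* Define $E_k$ like $E$, but with $f$ and $\Delta$ replaced by

$$f_k(x,\zeta)=\min_y\{f(y,\zeta)+k|x-y|^2\},\qquad\Delta_k(z^\sharp)=\min_\chi\{\Delta(\chi)+k|z^\sharp-\chi|^2\}.\tag{3.8}$$

Then $E_k\le E$, and $E_k$ is lower semicontinuous. A minimizing $y$ satisfies $|x-y|\le(r/k)^{1/2}$, and $\Delta_k\ge\Delta-1/(4k)$. We claim that

$$\inf_X\big(E_k+\eta\|\cdot-z^*\|\big)\to E(z^*)\quad\text{as }k\to\infty .\tag{3.9}$$

Only those $z\in X$ with $\|z-z^*\|\le\eta$ need be considered. Put $\tau=(r/k)^{1/2}/\varepsilon$ and $\tilde z=z+\tau(0,d_0,0)\in X$. Let $y$ attain the minimum defining $f_k(q(s),z'(s))$. Then $\tilde q(s)-y$ is the value at $s$ of an element of $\mathcal D_j$. Hence, for large $k$,

$$f(\tilde q(s),z'(s))\le f(y,z'(s))+C\tau ,$$

with $C$ independent of $k$, $z$ and $s$. Indeed, this is trivial if $f(y,z'(s))$ equals the second expression in (3.7). Otherwise it follows from (3.5), applied to a nearest point of $\theta F(y)$, which has norm at most $4r$.

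The Lipschitz properties of $f$ and $\Delta$ now give, with a larger $C$,

$$E(z^*)\le E(\tilde z)+\eta\|\tilde z-z^*\|\le E_k(z)+\eta\|z-z^*\|+C\tau .$$

This proves (3.9).

Apply Ekeland's principle at $z^*$ to the functional in (3.9). With the triangle inequality, we obtain $z_k\to z^*$ in $X$ such that $E_k(z_k)\le\eta^2$ and $z_k$ minimizes $E_k+2\eta\|\cdot-z_k\|$ on $X$. Let $y_k(s)$ and $\chi_k$ attain the minima (3.8) for $z_k$. For all large $k$,

$$\chi_k\notin\Gamma,\quad\text{or}\quad\{s\mid|z_k'|\ge3r\text{ or }\rho(y_k,z_k')>0\}\text{ has positive measure}.\tag{3.10}$$

Otherwise, passing to the limit almost everywhere along a subsequence would show that $z^*$ is ordinary with endpoints in $\Gamma$.

Fix $k\ge r/\eta^2$ for which (3.10) holds and $\|z_k-z^*\|\le\eta$. From now on write $z_j,y_j,\chi_j$ for $z_k,y_k,\chi_k$. We have

$$\|z_j-\bar z\|_\infty\le3\eta,\quad|y_j-q_j|\le\eta,\quad\int|z_j'-\zeta^j|\le3\eta,\quad\Delta(\chi_j)+\int f(y_j,z_j')\le\eta^2 .\tag{3.11}$$

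*Step 4. Approximate multipliers.* Put $w_j=2k(q_j-y_j)$ and $e_j=2k(z_j^\sharp-\chi_j)$. The vector $e_j$ is a regular subgradient of $\Delta$ at $\chi_j$. It is therefore normal to $\Gamma$ at a point nearest to $\chi_j$, and $|e_j|\le1$, with equality if $\chi_j\notin\Gamma$ [16, 8.53].

We separate $q$ from $y$ by the inequality

$$k|q-y|^2\le\big[w_j\cdot(q-q_j)+2k|q-q_j|^2\big]+\big[k|q_j-y|^2+k|y-y_j|^2\big],$$

which is an equality at $(q_j,y_j)$. It shows that $z_j$ minimizes $\Psi(z)+\int\Lambda(s,z')\,ds$, where

$$\Psi(z)=k|z^\sharp-\chi_j|^2+2\eta|z(0)-z_j(0)|+\int\big[w_j\cdot(q-q_j)+2k|q-q_j|^2\big]ds$$

if $q-\bar q-\alpha d_0\in\mathcal D_j$, and

$$\Lambda(s,\zeta)=\min_y\big\{f(y,\zeta)+k|q_j(s)-y|^2+k|y-y_j(s)|^2\big\}+2\eta|\zeta-z_j'(s)|$$

if $\theta\ge\underline\theta$. Both are $+\infty$ otherwise.

Lemma 3 applies, with the $z^0$ of Step 2. By the sum rule for $\partial\Psi$, there is a function $\pi_j=(\sigma_j,p_j,-\lambda_j)$ of bounded variation, with $\sigma_j$ and $\lambda_j$ constant, such that

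$$|(\pi_j(0),-\pi_j(1))-e_j|\le2\eta,\qquad dp_j=w_j\,ds+d\nu_j,\qquad\int h\cdot d\nu_j\le0\ \text{ for }h\in\mathcal D_j .\tag{3.12}$$

Moreover, for almost every $s$ the pair $(y_j,z_j')$ minimizes

$$f(y,\zeta)+k|q_j-y|^2+k|y-y_j|^2+2\eta|\zeta-z_j'|-\pi_j\cdot\zeta\tag{3.13}$$

over all $(y,\zeta)$ with $\theta\ge\underline\theta$.

Compare this pair with $(q_j,\zeta^+)$, where $\zeta^+$ is any vector provided by (P). Then $f(q_j,\zeta^+)=0$, and the quadratic terms have the same sum at both pairs. Thus

$$f(y_j,z_j')\le\pi_j\cdot(z_j'-\zeta^+)+2\eta|z_j'-\zeta^+| .\tag{3.14}$$

Let $B_j$ be the set where $f(y_j,z_j')=\frac14(|z_j'|+r)$. By (3.11) its measure is at most $4\eta^2$. On $B_j$, minimality in (3.8) forces $y_j=q_j$, so $w_j=0$. Also, (3.14) gives $|\pi_j|\ge\frac14-2\eta$ there.

For $s\notin B_j$, write $z_j'=(\theta,u_j)$ and let $\tilde u_j$ be a point of $\theta F(y_j)$ nearest to $u_j$. Keep $\theta$ fixed. By (3.13), the triple $(y_j,\tilde u_j,u_j)$ minimizes the finite convex function

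$$|u-\tilde u|+\tfrac12(|(\theta,u)|-r)_++k|q_j-y|^2+k|y-y_j|^2+2\eta|u-u_j|-(p_j,-\lambda_j)\cdot u$$

subject to $\tilde u\in\theta F(y)$. The first-order condition [16, 8.15] gives a subgradient $\xi_j$ of the norm at $u_j-\tilde u_j$ such that $(w_j,\xi_j)$ is normal to the graph of $\theta F$ at $(y_j,\tilde u_j)$, and

$$|\xi_j-(p_j,-\lambda_j)|\le2\eta+\tfrac12\,\mathbf 1_{\{|z_j'|\ge r\}} .\tag{3.15}$$

With $\tilde\zeta_j=(\theta,\tilde u_j)$ we then have

$$w_j\in W(y_j,\tilde\zeta_j,\xi_j),\qquad|\tilde\zeta_j|\le4r,\qquad|\tilde\zeta_j-z_j'|\le f(y_j,z_j').\tag{3.16}$$

Here $|\xi_j|\le1$, with equality if $\rho(y_j,z_j')>0$. In that case $|\pi_j|\ge\frac12-2\eta$. On $B_j$, put $\xi_j=0$ and $\tilde\zeta_j=0$.

Since $|z_j'|\ge3r$ only on $B_j$, each possibility in (3.10) now implies $\sup|\pi_j|\ge\frac18$. Divide $\pi_j,w_j,\nu_j,\xi_j,e_j$ by this supremum and keep the notation. Then $\sup|\pi_j|=1$ and $|\xi_j|\le8$. Relation (3.16) persists, and the error terms in (3.12) and (3.15) grow by a factor of at most $8$. From (3.14) we retain

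$$\pi_j\cdot\zeta^+\le\pi_j\cdot z_j'+16\eta(|z_j'|+r).\tag{3.17}$$

*Step 5. Passage to the limit.* Let $j\to\infty$. By (3.11), (3.15) and (3.16), $y_j\to\bar q$ uniformly, while $\tilde\zeta_j-\zeta^j$ and $\xi_j-(p_j,-\lambda_j)$ tend to zero boundedly in measure.

By (3.2) and (3.12), there is $\kappa$ independent of $j$ such that

$$w_j\cdot d_0+|w_j|/\kappa\le4r\kappa|\xi_j|,\qquad\int d_0\cdot d\nu_j+\varepsilon\|\nu_j\|\le0 .$$

Integrate the first inequality, add the second, and integrate $\int d_0\cdot dp_j$ by parts. With $C$ independent of $j$, this gives

$$\int|w_j|+\|\nu_j\|\le C\Big(|p_j(0)|+|p_j(1)|+\int|\pi_j|\Big)+o(1).\tag{3.18}$$

By Helly's theorem we may suppose that $\pi_j\to\pi=(\sigma,p,-\lambda)$ at both endpoints and almost everywhere, and that $dp_j\to dp$ weak\*. If $\pi$ were zero, (3.18) would give $\sup|\pi_j|\to0$. Hence $\pi\ne0$.

The points of $\Gamma$ at which the $e_j$ are normal converge to $\bar z^\sharp$. Since (3.4) defines a product set, (3.12) yields (a) and $\lambda\ge0$. It also yields $\lambda=0$ in case (i), and $\sigma=0$ if the terminal time is free.

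For (c), let

$$H(s)=\max\{\pi(s)\cdot\zeta\mid\zeta\in K(\bar q(s)),\ |\zeta|\le r/2\}\ge0 .$$

Since $2\zeta_i(s)$ competes in this maximum, $\pi\cdot\zeta_i\le H/2$. Integrate (3.17), using (P), (3.11) and the weak\* convergence $\zeta^j\to\bar z'$. In the limit,

$$\int H\le\int\pi\cdot\bar z'=\frac1m\sum_i\int\pi\cdot\zeta_i\le\frac12\int H .$$

Thus $H=0$ and $\pi\cdot\zeta_i=0$ almost everywhere, which is (c). If $(p,\lambda)$ were zero, (c) would give $\sigma\bar t'=0$ a.e. and hence $\pi=0$. So $(p,\lambda)\ne0$.

Finally, let $d$ and $\varphi$ be as in Lemma 2. The function $\varphi d$ lies in the closure of $\mathcal T$, and the $\nu_j$ are bounded. So (3.12) and the density of $d_1,d_2,\dots$ give $\limsup\int\varphi\,d\cdot d\nu_j\le0$.

Choose a compact neighborhood of $\bar q(\operatorname{supp}\varphi)$ on which $d\in T(y)$. Let $\Omega$ be a continuous majorant of $\omega_d$ for $y$ in this neighborhood, $|\zeta|\le4r$ and $|\xi|\le8$. By (3.16), and because $w_j=0$ on the sets $B_j$, whose measures tend to zero,

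$$\limsup\int\varphi\,w_j\cdot d\le\lim\int\varphi\,\Omega(\bar q,\zeta^j,(p,-\lambda))=\frac1m\sum_i\int\varphi\,\Omega(\bar q,\zeta_i,(p,-\lambda)).$$

Letting $\Omega$ decrease to $\omega_d$, we obtain (3.3), and hence (b) and (d). Theorem 4 is proved. ∎

We turn to the consequences of Assumption 2. Passing to the limit in (2.6), and using $0\in K(x)$, we find that for $d,e\ge0$

$$(\theta,v,b)\in K(x)\ \Longrightarrow\ (\theta,v-\delta\theta d,b)\in K(x+d)\ \text{ and }\ (0,-e,0)\in K(x).\tag{3.19}$$

Adding $e^{-\delta(t-t_0)}d$ to the state therefore turns an arc or path into one of no greater cost. So $V$, $\bar V$ and $U$ are nonincreasing.

LEMMA 4. *Under Assumptions 1 and 2, conditions* (b), (c), (d) *imply that $p\ge0$ a.e. and that $e^{-\delta t}p$ is nonincreasing. This remains true if $\lambda$ and $\sigma$ vary with $s$. In particular, $p(0)=0$ and $p(1)\ge0$ together force $p=0$.*

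*Proof.* Conditions (c) and (3.19) give $p\ge0$ a.e. Since $G+(d,-\delta d,0)\subset G$ for $d\ge0$, every normal $(w,p,-\lambda)$ to $G$ has $w\le\delta p$. Hence the elements of $W(x,\zeta,(p,-\lambda))$ are at most $\delta\theta p$. The elements of $S(x)$ are nonpositive. So (b) and (d) give $dp\le\delta p\,t'\,ds$, and the assertions follow. ∎

**Proof of Theorem 1.** Let $z$ be a path from $a$ of finite cost. Apply Theorem 4(i) with $l(q_0,q_1)=g(q_1)$, the initial point being free. Condition (a) gives $p(0)=0$ and $p(1)\ge0$, so by Lemma 4 there is no multiplier with $\lambda=0$. Hence there are Lipschitz arcs with $q^j(t_0)\to a$ and $\limsup I(q^j)\le J(z)$. Eventually $q^j(t_0)\le a+d$, and (2.7) follows from the monotonicity of $V$.

If $\bar V(a)<\gamma<V(a)$ with $\gamma$ rational, then by (2.7) $a$ is a boundary point of $\{V<\gamma\}$. This set is stable under the addition of nonnegative vectors. Its boundary is therefore a Lipschitz graph over the hyperplane orthogonal to $(1,\dots,1)$.

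For attainment, consider paths from $a$ of cost at most $M$. Write $\zeta_i=(\theta_i,v_i,b_i)$ and $\ell(s)=\int_0^s\frac1m\sum|v_i|$. The additional hypotheses pass to $K$. They give $q\ge0$, $b_i\ge0$, and

$$\ell(s)\le p^*\cdot a+CM+C\int_0^s(1+|a|+\ell)\,t' .$$

By Gronwall's inequality, $\int\frac1m\sum|\zeta_i|$ is bounded over these paths. After reparametrization they all satisfy $z'\in\operatorname{co}(K(q)\cap B)$ for a single closed ball $B$.

The right side is upper semicontinuous in $q$, with compact convex values on a closed domain. So uniform limits of solutions are solutions [19, §1.4], and they have the form (2.2) by Carathéodory's theorem. Ascoli's theorem and the lower semicontinuity of $g$ now yield an optimal path. ∎

**Proof of Theorem 2.** As above, the boundaries of $\{\bar V<+\infty\}$ and $\{\bar V=-\infty\}$ are null sets. A finite monotone function on an open subset of $\mathbb R^n$ is differentiable almost everywhere [20]. This proves the first assertion, and the same argument applies to $U$.

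At a point $a$ of differentiability, choose a $C^1$ function $\psi$ with $\psi\le\bar V$ near $a$, $\psi(a)=\bar V(a)$ and $\nabla\psi(a)=\nabla\bar V(a)$ [16, 8.5]. Take $l(q_0,q_1)=g(q_1)-\psi(q_0)$. Then $J(z)=0$, whereas $I\ge0$ for every Lipschitz arc starting near $a$.

By Theorem 4(ii), $z$ has a multiplier. Condition (a) says that $p(0)=-\lambda\nabla\psi(a)$ and that $(-p(1),-\lambda)$ is normal to $\operatorname{epi}g$. In particular $p(1)\ge0$. Lemma 4 excludes $\lambda=0$, so we may scale to $\lambda=1$. The same lemma gives the rest of (2.9). ∎

**Proof of Theorem 3.** Choose $\psi$ as before, now for $U$, and fix $s_1$ with $t(s_1)>0$. Adjoin a state variable $\tau$, and let the Lagrangian be $e^{-\beta\tau}L(x,v)$ if $\dot\tau=1$ and $+\infty$ otherwise. Let the endpoint cost be

$$e^{-\beta(\tau_1-t(s_1))}\,Y(s_1)-\psi(q_0)\quad\text{if }\tau_0=0\text{ and }q_1\ge q(s_1),$$

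and $+\infty$ otherwise. The terminal time is free.

The restriction of $z$ to $[0,s_1]$ gives a path of cost $0$ in this problem. By (3.19), any Lipschitz arc of finite cost can be continued by a costless jump down to $q(s_1)$, and then by the rest of $z$, shifted in time. Its cost is therefore at least $U(q_0)-\psi(q_0)$, which is nonnegative for $q_0$ near $a$. The new cone of directions (2.3) contains $\mathbb R\times T(x)$. So Theorem 4(ii) provides a multiplier with $\sigma=0$. Let $p_\tau$ be its component for $\tau$.

The new epigraph is the set of $(\tau,x,1,v,b)$ with $(x,v,e^{\beta\tau}b)\in G$. Its normals $(w_\tau,w,p_\tau,p,-\lambda)$ satisfy

$$w_\tau=-\lambda\beta b,\qquad(w,p,-\lambda e^{-\beta\tau})\in N_G(x,v,e^{\beta\tau}b).$$

Conditions (b) and (d) thus give $dp_\tau=-\lambda\beta e^{-\beta t}\,dc$, while (a) gives $p_\tau(s_1)=\lambda\beta Y(s_1)$. Hence $p_\tau=\lambda\beta Y$.

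It follows that $p$ satisfies (b), (c), (d) on $[0,s_1]$ for the original $L$, with $\lambda e^{-\beta t}$ and $\lambda\beta Y$ in place of $\lambda$ and $\sigma$. Also $p(0)=-\lambda\nabla U(a)$ and $p(s_1)\ge0$. By Lemma 4 we may take $\lambda=1$, and (2.9) holds on $[0,s_1]$ with $U$ in place of $\bar V$.

Now let $s_1\to\infty$. By (2.9) the functions $p$ have uniformly bounded variation on each bounded interval, so Helly's theorem gives a limit on $[0,\infty)$ along a subsequence. Conditions (2.9) and (c) pass to this limit directly. So does (3.3), by Fatou's lemma and the upper semicontinuity of $\omega_d$. Lemma 2 then gives (b) and (d). ∎
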